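\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sSE}{s_{\mathrm{SE}}}
\newcommand{\sig}{\operatorname{sig}}

\title{How Much Memory Does a\\ Lossless Markov Lumping Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain with $N$ states and out-degree at most $d$ can be mapped losslessly to $d$ symbols if the encoder remembers the previous state. We bound the memory needed, in the worst case over such chains, for a lossless map to $M\ge 2d$ symbols. Suppose that $\log^3d=o(\log N)$ and $\Gamma:=d^2/(M\sqrt{\log N})\to\infty$. Then $(1-o(1))\sqrt{\log N\log\Gamma}$ bits are necessary, whatever the decoder, and $\sqrt2+o(1)$ times as many are sufficient. If, in addition, $d^2/(M\log N)\to\infty$, then decoding without delay requires $(1-o(1))\log N$ bits. The lower bound iterates a birthday argument through the layers of a random graph. The upper bound combines graph colouring, hashing, and a queue that cannot overflow.
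\end{abstract}

\section{Introduction}

Many large Markov models are sparse: each of their $N$ states has at most $d\ll N$ successors. Sparsity sometimes permits a lossless lumping, i.e., a map to a smaller alphabet that preserves the entropy rate. Geiger and Temmel characterized these maps~\cite{GT14} and bounded the size $M$ of their output alphabet~\cite{GT13}. Geiger and Hofer-Temmel~\cite{GHT} constructed them from clique partitions. Their lumpings are \emph{single entry}, meaning that the previous state and the current output determine the current state.

A single-entry lumping needs at least as many symbols as the largest out-degree~\cite[Prop.~2]{GHT}. Following Witsenhausen~\cite{Wit}, the authors of~\cite{GHT} note that this bound is attained by switching between $N$ lumping functions according to the previous state. Their own method uses one function, and they list its lack of memory among the reasons why it compresses poorly. The two schemes thus store $\log N$ bits and no bits, respectively. We ask how far the output alphabet can be reduced with an intermediate amount of memory.

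For single-entry schemes, this is a question about families of perfect hash functions~\cite{FK}. The previous state names a function that is injective on its successors, as in Orlitsky's two-message protocol~\cite{Orl}. This takes about $d^2/M+\log\log N$ bits, and it is the closest earlier result that we know. Lower bounds for perfect hashing do not cover general lossless schemes, however, because these may resolve an ambiguity many steps later.

We show that this freedom matters, and we determine how much. In a wide range of parameters, given in Theorem~\ref{thm:main}, it lowers the worst-case memory from almost $\log N$ bits to $\sqrt{\log N\log\Gamma}$ bits, up to a factor of $\sqrt2+o(1)$. Here $\Gamma:=d^2/(M\sqrt{\log N})$.

Our encoders are related to the information-lossless machines of Huffman~\cite{Huf} and of Ziv and Lempel~\cite{ZL}, but they emit one symbol per step and need to be lossless only on realizable sequences. Marcus and Roth~\cite{MR} bound the number of encoder states for the opposite task of mapping arbitrary data to walks in a graph. Viola, Weinstein, and Yu~\cite{VWY} compress walks in a fixed graph, with access time as the resource.

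Section~\ref{sec:prel} defines the model. Section~\ref{sec:lower} presents chains on which every lumping with little memory loses information, and Section~\ref{sec:upper} presents a lumping that works for every chain. Section~\ref{sec:tradeoff} compares the two. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:open} lists what remains open.

\section{Preliminaries on Finite-State Lumpings}
\label{sec:prel}

We write $\log$ for the binary logarithm and $[n]:=\{1,\dots,n\}$. All Markov chains $\mathbf X=(X_n)_{n\ge1}$ are irreducible, aperiodic, and stationary, with a finite alphabet $\cX$. The transition graph has adjacency matrix $\mathbf A$, and it has an edge $x\to x'$ if this transition has positive probability. We then call $x'$ a successor of $x$. The largest number of successors is $d_{\max}$. We abbreviate $X_m^n:=(X_m,\dots,X_n)$.

To reserve the word ``state'' for the chain, we call the internal states of the encoder \emph{modes}.

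\begin{definition}
An \emph{$(s,M)$-lumping} consists of a set $\cQ$ of $s$ modes, an alphabet $\cY$ of $M$ symbols, a fixed initial mode $Q_1$, and maps $f\colon\cQ\times\cX\to\cQ$ and $g\colon\cQ\times\cX\to\cY$. It produces
\begin{equation}
 Y_n:=g(Q_n,X_n),\qquad Q_{n+1}:=f(Q_n,X_n)\,.
\end{equation}
It is \emph{lossless} if $H(X_1^n|Y_1^n)/n\to0$. It is \emph{single entry} if $g(q,\cdot)$ is injective on the successors of $x$ whenever $\Pr(X_n=x,Q_{n+1}=q)>0$ for some $n$.
\end{definition}

Such a lumping switches between $s$ functions $g(q,\cdot)$ and has $\log s$ bits of memory. The fixed tables $f$ and $g$ may depend on the chain and are not counted. A single-entry lumping is lossless, because $X_1$ and $Y_1^n$ determine $X_1^n$.

\begin{example}\label{ex:ends}
The single-entry $(1,M)$-lumpings are the clique-partition lumpings of~\cite{GHT}. At the other extreme, let $Q_{n+1}=X_n$, and let $Y_{n+1}$ be the rank of $X_{n+1}$ among the successors of $X_n$. This is a single-entry $(|\cX|,d_{\max})$-lumping.
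\end{example}

\begin{definition}
For $M\ge d$, let $s^*=s^*(N,d,M)$ be the least $s$ such that every chain with at most $N$ states and $d_{\max}\le d$ has a lossless $(s,M)$-lumping. Define $\sSE$ in the same way for single-entry lumpings.
\end{definition}

By Example~\ref{ex:ends}, $s^*\le\sSE\le N$.

\section{Markov Chains That Require Memory}
\label{sec:lower}

A hash function with $M\ll d^2$ values is unlikely to be injective on $d$ random states. Choosing between $s$ functions reduces the required range only to about $d^2/\log s$. If $M$ is smaller than this by a factor $G$, the encoder may still postpone the missing information by keeping it in its mode. The next result shows that a suitable chain makes this deficit multiply at every step, so that about $\log_G s$ steps exhaust the memory.

\begin{prop}\label{prop:lower}
Let $M\ge d\ge2$ and $s\ge1$. With $C:=5\cdot10^4$, put
\begin{equation}
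 \Lambda:=\lceil\log(Ms)\rceil,\qquad
 G:=\left\lfloor\frac{d^2}{CM\Lambda}\right\rfloor .
\end{equation}
There are chains with $d_{\max}\le d$ as follows.
\begin{enumerate}
\item[(a)] If $G\ge2$, a chain with at most
\begin{equation}
 192Ms\,(3s\Lambda)^m,\qquad m:=\lceil\log_G(s+1)\rceil,
\end{equation}
states and no lossless $(s,M)$-lumping.
\item[(b)] If $G\ge2$, a chain with at most $576Ms\Lambda$ states and no single-entry $(s,M)$-lumping.
\item[(c)] A chain with at most $((Ms)^s+1)^2$ states and no lossless $(s,M)$-lumping.
\end{enumerate}
\end{prop}

The proof is in Section~\ref{proof:lower}. Part~(a) is the main statement. Parts~(b) and~(c) are versions of the usual counting bounds for perfect hashing, which we need for comparison. In all three, only the transition graph matters, and the positive transition probabilities are arbitrary.

\begin{example}
Take $s=1$ and $d=2$ in part~(c). Without memory, a chain with $N$ states and two successors per state can require about $\sqrt N$ output symbols.
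\end{example}

\section{Lossless Lumpings with a Queue}
\label{sec:upper}

If few edges enter the current state, a short label of the previous state identifies it. The encoder can then send a rank, as in Example~\ref{ex:ends}. Otherwise it sends a hash value, which is too long for one symbol, and puts the excess into a queue.

In-degrees can be as large as $N$, so the second case may occur many times in a row. We assign levels to the states such that each occurrence raises the level substantially, while no transition lowers it by more than one. Since there are few levels, the queue stays short.

\begin{prop}\label{prop:upper}
Let $N\ge4$, $d\ge2$, and $M\ge2d$. Let $a\ge0$ be an integer and $B:=\sqrt{2a\log(2N)}$. Every chain with at most $N$ states and $d_{\max}\le d$ has a lossless $(s,M)$-lumping with
\begin{equation}\label{eq:upper}
 \log s\le B+\frac{3d^2}{2^aM}+O\big((a+1)\log d+\log\log N\big),
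\end{equation}
where the implied constant is absolute. The state $X_1$ and the outputs $Y_1^{n+\lceil B\rceil}$ determine $X_1^n$. For $a=0$, the lumping is single entry.
\end{prop}

We prove this in Section~\ref{proof:upper}. Like the method of~\cite{GHT}, the construction depends only on $\mathbf A$. The levels come from an approximate eigenvector, a standard tool in constrained coding~\cite{ACH}. Feeding a variable-length code into a buffer is also classical~\cite{Jel}, but here no realizable sequence may cause an overflow.

\section{Memory Versus Alphabet Size}
\label{sec:tradeoff}

In Section~\ref{proof:main}, we combine the two propositions as follows.

\begin{thm}\label{thm:main}
Consider a sequence of triples $(N,d,M)$ with $d\to\infty$, $M\ge2d$, and $\log^3d=o(\log N)$. Let $\Gamma:=d^2/(M\sqrt{\log N})$.
\begin{enumerate}
\item[(a)] If $\Gamma\to\infty$, then
\begin{equation}\label{eq:main}
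 1-o(1)\le\frac{\log s^*}{\sqrt{\log N\log\Gamma}}\le\sqrt2+o(1)\,.
\end{equation}
\item[(b)] If $\Gamma$ is bounded and $M\le d^2/\log^2d$, then both $\log s^*$ and $\log\sSE$ are $\Theta(d^2/M+\log\log N)$.
\item[(c)] If $d^2/(M\log N)\to\infty$, then $\sSE=N^{1-o(1)}$.
\end{enumerate}
\end{thm}

Within these assumptions, the behaviour changes near $M=d^2/\sqrt{\log N}$. For larger alphabets, the single-entry requirement costs at most a constant factor in memory. For smaller alphabets, the optimal memory grows only slowly as $M$ decreases, whereas single-entry lumpings eventually need almost as many bits as the previous state itself.

\begin{example}
Let the states be $n$-bit strings with at most $d=n^2$ successors each, and allow one extra output bit, so that $M=2d$. In the worst case, a single-entry lumping needs $(1-o(1))n$ bits of memory. For lossless lumpings, the worst-case requirement lies asymptotically between $\sqrt{1.5\,n\log n}$ and $\sqrt{3n\log n}$ bits.
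\end{example}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{proof:lower}

A \emph{funnel} consists of disjoint layers $V_0,\dots,V_m$, where each vertex of $V_i$, $i\ge1$, has between one and $d$ successors in $V_{i-1}$. To obtain a transition graph, add a binary out-tree whose leaves are the vertices of $V_m$. Add a vertex $o$ with a loop, an edge to the root of the tree, and an edge from every vertex of $V_0$. Finally, delete all vertices not reachable from $o$.

The result is irreducible and aperiodic, contains $V_m$, has $d_{\max}\le d$, and has at most $|V_m|+\sum_i|V_i|$ states. We extend any lumping arbitrarily to the deleted vertices.

A \emph{descent} from $v\in V_i$ is a sequence $\pi=(v_{i-1},\dots,v_0)$ with $v\to v_{i-1}\to\dots\to v_0$. For $i=0$, it is empty. Its \emph{signature} $\sig(q,\pi)$ is the output word produced by reading $\pi$ from mode $q$, followed by the final mode. Thus
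\begin{equation}\label{eq:sig}
 \sig(q,w\pi)=\big(g(q,w),\,\sig(f(q,w),\pi)\big)\,.
\end{equation}
Modes $q_1,\dots,q_k$ \emph{separate} distinct vertices $v_1,\dots,v_k$ of a layer if the map $(j,\pi)\mapsto\sig(q_j,\pi)$ is injective, where $\pi$ ranges over the descents from $v_j$. If such modes exist, the ordered tuple is \emph{separable}. This depends on $f$ and $g$ only through their values on lower layers.

The first lemma adapts the split-merge criterion of~\cite[Thm.~1]{GT14}.

\begin{lem}\label{lem:loss}
If the lumping is lossless, then every single vertex of $V_m$ is separable.
\end{lem}

\begin{proof}
Suppose that $v\in V_m$ is not separable. The pairs $Z_n:=(X_n,Q_{n+1})$ form a Markov process. Put $n_j:=1+j(m+1)$. Given $Z_{n_0},\dots,Z_{n_r}$, the blocks between these times are independent. The outputs in a block are determined by its states and the preceding $Z_{n_j}$. Since conditioning reduces entropy,
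\begin{equation*}
 H(X_1^{n_r}|Y_1^{n_r})\ge\sum_{j=0}^{r-1}
 H\big(X_{n_j+1}^{n_{j+1}}\,\big|\,Y_{n_j+1}^{n_{j+1}},Z_{n_j},Z_{n_{j+1}}\big).
\end{equation*}
For every $q$, there are descents $\pi\ne\pi'$ from $v$ with $\sig(q,\pi)=\sig(q,\pi')$. Given $Z_{n_j}=(v,q)$, the blocks $\pi o$ and $\pi'o$ yield the same outputs and the same $Z_{n_{j+1}}$. Each has probability at least $p^{m+1}$, where $p$ is the least positive transition probability. The less likely one has posterior probability at most $1/2$. Hence every summand is at least $\Pr(X_1=v)\,p^{m+1}>0$, and the lumping is not lossless.
\end{proof}

Put $\eta:=1/(16M)$. Call a layer $V$ \emph{$k$-crowded} if, for every $(f,g)$, some $W\subseteq V$ with $|W|\ge|V|/2$ contains fewer than $(\eta|V|)^k$ separable $k$-tuples. We build layers that are crowded for ever smaller $k$.

The next lemma is a birthday bound. Its exposure argument is in the spirit of Kleitman and Winston's method for counting independent sets~\cite{KW}.

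\begin{lem}\label{lem:birthday}
Let $V$ be a $\kappa$-crowded layer with $|V|\ge32M\kappa$. Fix $(f,g)$ and modes $q_1,\dots,q_k$. Give each of $k$ new vertices $d$ successors, drawn independently and uniformly from $V$ with replacement. The probability that $q_1,\dots,q_k$ separate the new vertices is at most
\begin{equation}\label{eq:birthday}
 2(5d)^k\exp\left(-\frac{k}{5000}\min\left\{d,\frac{kd^2}{M\kappa}\right\}\right).
\end{equation}
\end{lem}

\begin{proof}
The signatures of a pair $(q,w)\in\cQ\times V$ are the values $\sig(q,w\pi)$, where $\pi$ ranges over the descents from $w$. The pair is \emph{clean} if these values are distinct. Two pairs \emph{clash} if their vertices differ and they share a signature. A sequence of pairs is \emph{compatible} if all are clean and no two clash. Let $w_{j,1},\dots,w_{j,d}$ be the draws for the $j$-th new vertex. If the modes separate the new vertices, then the $kd$ pairs $(q_j,w_{j,l})$ are compatible.

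\emph{Step 1: Identically distributed samples.}
Let $\nu$ be the law of $(q_j,w)$, where $j\in[k]$ and $w\in V$ are independent and uniform. Draw $kd$ independent samples in this way. The vector counting the occurrences of each index $j$ has at most $\binom{k(d+1)}{k}\le(5d)^k$ possible values, and $(d,\dots,d)$ is the most likely one. Conditioned on this value, the samples are distributed like the pairs above, up to order. It thus suffices to bound the probability that $kd$ samples from $\nu$ are compatible, and to multiply by $(5d)^k$.

\emph{Step 2: Large sets contain many clashes.}
Let $W$ witness that $V$ is $\kappa$-crowded for $(f,g)$, and put $\delta:=1/(32M\kappa)$. Let $U\subseteq\cQ\times W$ consist of clean pairs and satisfy $\nu(U)\ge1/8$. We claim that some member of $U$ clashes with a subset of $U$ of measure at least $\delta$.

Suppose not. Choose $U'\subseteq U$ on which $g$ is constant, with $\nu(U')\ge1/(8M)$, and draw $\kappa$ samples from $\nu$. A sample in $U'$ clashes with a part of $U'$ of measure less than $\delta$. It shares its vertex with a part of measure at most $1/|V|\le\delta$. Hence, with probability at least
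\begin{equation*}
 \big(1/(8M)-2\kappa\delta\big)^\kappa=\eta^\kappa,
\end{equation*}
the samples lie in $U'$, have distinct vertices, and do not clash. Since $g$ is constant on $U'$, \eqref{eq:sig} shows that the modes $f(q,w)$ then separate these vertices. The tuple of sampled vertices is uniform on $V^\kappa$. So $W$ contains at least $(\eta|V|)^\kappa$ separable $\kappa$-tuples, a contradiction.

\emph{Step 3: Exposure.}
Reveal the $kd$ samples one at a time. Let $U_\tau$ be the set of clean pairs in $\cQ\times W$ that clash with none of the first $\tau$ samples. Put
\begin{equation*}
 F_\tau:=(\cQ\times W)\setminus U_\tau,\qquad \beta_\tau:=\nu(F_\tau)\,.
\end{equation*}
The sets $F_\tau$ increase, and in a compatible sequence all samples after the $\tau$-th avoid $F_\tau$.

If $\beta_\tau<1/4$, then $\nu(U_\tau)>1/4$. Consider the members of $U_\tau$ that clash with a part of $U_\tau$ of measure less than $\delta$. By Step~2, they form a set of measure less than $1/8$. Hence $\beta_{\tau+1}\ge\beta_\tau+\delta$ with conditional probability at least $1/8$.

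Call a step successful if this increase occurs or if $\beta_\tau\ge1/4$ already. Let $u:=\lfloor kd/2\rfloor\ge kd/3$. The number of successes in the first $u$ steps dominates a binomial variable with parameters $u$ and $1/8$. By Chernoff's bound,
\begin{equation*}
 \beta_u\ge\min\{1/4,\ \delta u/16\}
\end{equation*}
except with probability at most $e^{-u/64}$. At least $u$ further samples must avoid $F_u$. The probability of compatibility is therefore at most
\begin{equation*}
 e^{-u/64}+e^{-\min\{u/4,\ \delta u^2/16\}}\,.
\end{equation*}
As $u/64\ge kd/192$ and $\delta u^2/16\ge k^2d^2/(4608M\kappa)$, we obtain~\eqref{eq:birthday}.
\end{proof}

Lemma~\ref{lem:birthday} concerns a fixed lumping. A sufficiently large new layer handles all lumpings at once.

\begin{lem}\label{lem:layer}
Let $G\ge2$. Suppose that $V_i$ is $\kappa$-crowded, $|V_i|\ge32M\kappa$, and $|V_0|+\dots+|V_i|\le2|V_i|$. Then one can add a layer $V_{i+1}$ of $n:=3s\Lambda|V_i|$ vertices that is $k$-crowded, where $k:=\lceil\kappa/G\rceil$.
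\end{lem}

\begin{proof}
Draw the successors of all $n$ new vertices independently as in Lemma~\ref{lem:birthday}, and fix $(f,g)$. We have
\begin{equation*}
 d\ge\frac{d^2}{M}\ge C\Lambda,\qquad
 \frac{kd^2}{M\kappa}\ge\frac{d^2}{MG}\ge C\Lambda\,.
\end{equation*}
Summing~\eqref{eq:birthday} over the $s^k$ choices of modes, a given $k$-tuple is separable with probability at most
\begin{equation}\label{eq:tuple}
 \big(10ds\,e^{-10\Lambda}\big)^k\le(\eta e^{-2})^k\,.
\end{equation}
The last inequality uses $dsM\le e^{2\Lambda}$ and $160e^2\le e^{8\Lambda}$.

Call $(f,g)$ \emph{exceptional} if every set of at least $n/2$ new vertices contains at least $(\eta n)^k$ separable $k$-tuples. Let $r:=\lceil n/(2k)\rceil$, so that $(r-1)k<n/2$. For an exceptional $(f,g)$, we may pick $r$ tuples successively among the unused vertices. This gives at least $(\eta n)^{kr}$ sequences of $r$ pairwise disjoint separable tuples.

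Disjoint tuples are separable independently of each other. By~\eqref{eq:tuple}, the expected number of such sequences is at most $(\eta e^{-2}n)^{kr}$. Markov's inequality shows that $(f,g)$ is exceptional with probability at most $e^{-2kr}\le e^{-n}$.

This event depends only on the restriction of $(f,g)$ to $V_0\cup\dots\cup V_i$. There are at most $(Ms)^{2s|V_i|}<e^n$ restrictions. Thus, for some choice of successors, none is exceptional.
\end{proof}

\emph{Part (a).}
Take $|V_0|=32M(s+1)$. The signature of the empty descent is just the mode. Hence no $(s+1)$-tuple in $V_0$ is separable, and $V_0$ is $(s+1)$-crowded.

Apply Lemma~\ref{lem:layer} $m$ times. Its size conditions persist, because the layers grow by a factor of at least three and $\kappa$ does not increase. The layer $V_i$ is $\lceil(s+1)/G^i\rceil$-crowded, so $V_m$ is $1$-crowded. Since $\eta<1/2$, every lumping has a non-separable vertex in $V_m$. By Lemma~\ref{lem:loss}, none is lossless. The chain has at most $3|V_m|\le192Ms(3s\Lambda)^m$ states.

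\emph{Part (b).}
Omit the final mode from all signatures. Lemmas~\ref{lem:birthday} and~\ref{lem:layer} remain valid, because~\eqref{eq:sig} still holds. The empty descent now has only one signature, so a layer $V_0$ of $64M$ vertices is $2$-crowded.

One application of Lemma~\ref{lem:layer} gives a $1$-crowded layer $V_1$. For every lumping, there is thus a vertex $v\in V_1$ on whose successors no $g(q,\cdot)$ is injective. The chain has at most $3|V_1|=576Ms\Lambda$ states.

\emph{Part (c).}
Return to the original signatures. Take $|V_0|=(Ms)^s+1$. For every two-element subset of $V_0$, let $V_1$ contain one vertex with these two successors. By the pigeonhole principle, two vertices $w\ne w'$ of $V_0$ satisfy $f(\cdot,w)=f(\cdot,w')$ and $g(\cdot,w)=g(\cdot,w')$. Their common predecessor is not separable, and Lemma~\ref{lem:loss} applies. The chain has $|V_0|+2|V_1|=|V_0|^2$ states.\qed

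\subsection{Proof of Proposition~\ref{prop:upper}}
\label{proof:upper}

Put $\Delta:=2d$, $\rho:=\lfloor\log(M/d)\rfloor\ge1$, and $b:=\rho+a$. We use the output alphabet $[d]\times\{0,1\}^\rho$, which has at most $M$ symbols.

\emph{Levels.}
Let $\ell^{\mathsf T}:=\sum_{j\ge0}\mathbf 1^{\mathsf T}(\mathbf A/\Delta)^j$. The row sums of $\mathbf A/\Delta$ are at most $1/2$. Hence the series converges, $1\le\ell(x)\le2N$, and, for every $x'$,
\begin{equation}\label{eq:eig}
 \sum_{x:\,x\to x'}\ell(x)=\Delta(\ell(x')-1)<\Delta\,\ell(x')\,.
\end{equation}
The level $\phi(x):=\lfloor\log_\Delta\ell(x)\rfloor$ lies between $0$ and $L:=\log_\Delta(2N)$. By~\eqref{eq:eig},
\begin{equation}\label{eq:drop}
 x\to x'\quad\Rightarrow\quad\phi(x')\ge\phi(x)-1\,.
\end{equation}
For an integer $k\ge0$, call an edge $x\to x'$ \emph{$k$-gentle} if $\phi(x')\le\phi(x)+k$, and \emph{$k$-steep} otherwise. We use the same terms for the successor $x'$.

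\emph{Colours.}
A $k$-gentle edge satisfies $\ell(x)>\ell(x')\Delta^{-k-1}$. By~\eqref{eq:eig}, at most $\Delta^{k+2}$ such edges enter any state. Each state therefore shares a $k$-gentle successor with fewer than $\Delta^{k+3}$ others. Greedy colouring gives a map $\chi_k\colon\cX\to[\Delta^{k+3}]$ such that a $k$-gentle edge $x\to x'$ is determined by $x'$ and $\chi_k(x)$.

\emph{Hash functions.}
Let $t\in[d]$. A uniformly random map $\cX\to[t]\times\{0,1\}^b$ is injective on a given set of $t$ states with probability
\begin{equation*}
 \prod_{i=0}^{t-1}\Big(1-\frac{i}{t2^b}\Big)\ge e^{-t/2^b}\ge e^{-d/2^b},
\end{equation*}
since $1-u\ge e^{-2u}$ on $[0,1/2]$. Let $J:=\lfloor e^{d/2^b}\ln N\rfloor+1$. The probability that $J$ independent maps all fail on the set is less than $1/N$.

For all $k$ and $t$, there are thus maps $h_{k,t,1},\dots,h_{k,t,J}$ with the following property. If a state has exactly $t$ successors that are $k$-steep, then one of these maps is injective on them.

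\emph{The lumping.}
The encoder keeps a first-in, first-out queue of bits. For a queue of length $z\le B$, let
\begin{equation}
 k(z):=a+\left\lfloor\frac{B-z}{\log\Delta}\right\rfloor .
\end{equation}
After reading $x$, and with $k=k(z)$, the mode consists of
\begin{itemize}
\item the queue, the level $\phi(x)$, and the colour $\chi_k(x)$;
\item the number $t$ of $k$-steep successors of $x$;
\item if $t\ge1$, an index $j$ such that $h_{k,t,j}$ is injective on these successors.
\end{itemize}
The first state is read in a separate initial mode. It produces an arbitrary output and leaves the queue empty.

On reading the next state $x'$, the encoder compares $\phi(x')$ with $\phi(x)+k$. If the edge is gentle, it recovers $x$ from the colour. It then sets $y$ to $t$ plus the rank of $x'$ among the gentle successors of $x$, so that $t<y\le d$. If the edge is steep, it computes $h_{k,t,j}(x')$, takes the first component as $y\in[t]$, and appends the other $b$ bits to the queue.

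In both cases, it then removes the first $\rho$ bits from the queue, padding with zeros if there are too few, and outputs them together with $y$. The new mode is a function of $x'$ and the new queue. On unrealizable inputs, $f$ and $g$ are arbitrary.

\emph{The queue length never exceeds $B$.}
A gentle step changes $z$ to $z'=\max\{0,z-\rho\}$, and a steep step changes it to $z'=z+a$. For $a=0$, the queue remains empty. For $a\ge1$, define
\begin{equation*}
 \Psi(z):=z+\frac{1}{a\log\Delta}\int_0^z\max\{B-u,0\}\,\mathrm du\,.
\end{equation*}
This function is concave, has slope at least one, and satisfies $\Psi(0)=0$ and $\Psi(B)=B+L$. We show by induction that $\Psi(z)\le\phi(x)$ after each state $x$ is read. Since $\phi\le L$, this implies $z\le B$.

The inequality holds whenever the queue is empty. After a gentle step with $z'>0$, \eqref{eq:drop} gives
\begin{equation*}
 \Psi(z')\le\Psi(z)-1\le\phi(x)-1\le\phi(x')\,.
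\end{equation*}
After a steep step, concavity gives
\begin{align*}
 \Psi(z+a)&\le\Psi(z)+a+\frac{B-z}{\log\Delta}\\
 &\le\phi(x)+k(z)+1\le\phi(x')\,.
\end{align*}

\emph{Decoding.}
Let $n\ge2$, and suppose that $X_1^{n-1}$, and hence $Q_n$, is known. If the first component $y$ of $Y_n$ exceeds $t$, the step was gentle and $y$ determines $X_n$.

Otherwise the step was steep. Its $b$ hash bits leave the queue directly after the $z$ bits already stored in $Q_n$. They have all left by time $n+\lceil B\rceil$, because at most $B$ bits remain after time $n$. Together with $y$, they determine $X_n$.

By induction, $X_1$ and $Y_1^{n+\lceil B\rceil}$ determine $X_1^n$. Thus $H(X_1^n|Y_1^n)\le(\lceil B\rceil+1)\log N$, and the lumping is lossless. For $a=0$, all hash bits are part of $Y_n$, so the lumping is single entry.

\emph{Number of modes.}
For each length $z$, the queue and the colour together take at most $2^z\Delta^{k(z)+3}\le2^B\Delta^{a+3}$ values. Therefore
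\begin{equation*}
 s\le1+(B+1)\,2^B\Delta^{a+3}(L+1)(d+1)J\,.
\end{equation*}
Since $2^b\ge2^aM/(2d)$, we have $\log J\le3d^2/(2^aM)+O(\log\log N)$. This yields~\eqref{eq:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

In each part, eventually $M\le d^2$ and $\Gamma\le d$. In particular, $\log M=o((\log N)^{1/3})$.

\emph{Part (a).}
Apply Proposition~\ref{prop:upper} with $a=\lceil\log\Gamma\rceil$. Then $B\sim\sqrt{2\log N\log\Gamma}$. The second term in~\eqref{eq:upper} is at most $3\sqrt{\log N}=o(B)$. The last term is also $o(B)$, because $a\log d=O(\sqrt{a\log^3d})$. This proves the upper bound.

For the lower bound, fix $0<\varepsilon<1$ and let
\begin{equation*}
 s:=\big\lfloor2^{(1-\varepsilon)\sqrt{\log N\log\Gamma}}\big\rfloor .
\end{equation*}
In Proposition~\ref{prop:lower}(a), we have $\Lambda\sim\log s$ and $G=\Theta(\Gamma/\sqrt{\log\Gamma})$. Hence $\log G\sim\log\Gamma$ and
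\begin{equation*}
 m\sim(1-\varepsilon)\sqrt{\log N/\log\Gamma}\to\infty\,.
\end{equation*}
The logarithm of the number of states is at most
\begin{equation*}
 (1+o(1))\,m\log s=(1+o(1))(1-\varepsilon)^2\log N\,.
\end{equation*}
So the chain eventually has at most $N$ states, and $s^*>s$.

\emph{Part (b).}
Proposition~\ref{prop:upper} with $a=0$ gives the upper bound on $\sSE$, and hence on $s^*$, because $\log d=o(d^2/M)$.

For the lower bound, let $s:=\lfloor2^{\varepsilon d^2/M}\rfloor$ with a fixed $0<\varepsilon<1/(3C)$. Then $\Lambda\sim\varepsilon d^2/M$, so eventually $G\ge2$ and $m\le\log s+2$. The logarithm of the number of states in Proposition~\ref{prop:lower}(a) is at most $(1+o(1))\varepsilon^2\Gamma^2\log N$. For small enough $\varepsilon$, this is below $\log N$, whence $\log s^*\ge\varepsilon d^2/M$.

Proposition~\ref{prop:lower}(c) with $s=\lfloor\sqrt{\log N}\rfloor$ gives a chain with $N^{o(1)}$ states. Thus also $\log s^*\ge\frac12\log\log N$.

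\emph{Part (c).}
Let $s:=\lfloor N/(600M\log N)\rfloor=N^{1-o(1)}$. Then $\Lambda\le\log N$, and eventually $G\ge2$. The chain of Proposition~\ref{prop:lower}(b) has at most $N$ states, so $s<\sSE\le N$.\qed

\section{Open Problems}
\label{sec:open}

We have not determined the constant in~\eqref{eq:main}. The factor $\sqrt2$ arises because our lumping shares its memory between the colour and the queue, whereas every layer of our funnel is large enough to defeat all $s$ modes. A funnel whose growth factors decrease towards $V_0$ might close the gap, but the union bound in Lemma~\ref{lem:layer} does not allow this.

The lower bounds of Proposition~\ref{prop:lower} apply for $M\ge d$, while Proposition~\ref{prop:upper} uses one spare output bit to empty the queue. We do not know whether a comparable amount of memory suffices for $M=d$.

\end{document}
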